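\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Sharp constants for the row-sum bound of the minimum eigenvalue:\\
symmetric diagonally dominant $M$-matrices and Dirichlet Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum eigenvalue of a nonsingular $M$-matrix satisfies
$\tau(A)\ge 1/\|A^{-1}\|_\infty$. We determine the worst error of this bound in
two settings. For symmetric diagonally dominant $M$-matrices of order $n$, the
maximum of $\tau(A)\|A^{-1}\|_\infty$ is $\sum_{m=1}^n(\sqrt m-\sqrt{m-1})^2$.
Under strict dominance this gives the error analysis asked for by Zhao and Sang.
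For finite difference Laplacians on arbitrary finite subsets of $\mathbb Z^d$,
$d\ge2$, the worst value in the limit $\tau(A)\to0$ is a constant $K_d$, which we
identify through one first-order differential equation. We prove that $K_d$ is
also the best constant in the inequality $\lambda(D)\|v_D\|_\infty\le K_d$
between the bottom of the Dirichlet spectrum and the torsion function of an
arbitrary open set $D\subset\R^d$. Numerically $K_2\approx1.66$ and
$K_3\approx1.92$, and we show that $K_d=d/8+(\sqrt\pi/4+o(1))\sqrt d$.

\medskip
\noindent\textbf{MSC:} 15A42; 15B48; 35P15; 49Q10\\
\textbf{Keywords:} $M$-matrix; minimum eigenvalue; error analysis; torsion
function; sharp constant
\end{abstract}

\section{Introduction}

Let $n\ge2$, and let $M_n$ be the set of nonsingular $M$-matrices of order $n$.
For $A=[a_{ij}]\in M_n$ we write $A^{-1}=[\alpha_{ij}]$. The minimum eigenvalue
$\tau(A)$ is the reciprocal of the Perron root of $A^{-1}$. The vector of ones is
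$\one$, the $i$th unit vector is $e_i$, and products and quotients of vectors are
taken entrywise. Put
\[
q=\max_i\frac1{a_{ii}}\sum_{j\ne i}|a_{ij}| .
\]
We call $A$ diagonally dominant if $q\le1$, and strictly diagonally dominant if
$q<1$.

Among the bounds of Shivakumar \emph{et al.} \cite{Shi} is the row-sum bound
\begin{equation}\label{row}
\tau(A)\ge\frac1{\|A^{-1}\|_\infty}.
\end{equation}
Tian and Huang \cite{TH} and Li \emph{et al.} \cite{LLZ} later gave bounds that
need only the diagonal of $A^{-1}$ and the spectral radius of the Jacobi matrix.

In 2017, Zhao and Sang \cite{ZS} used recursively computed numbers
$p_{ji}^{(t)}$, $j\ne i$. When $A$ is strictly diagonally dominant, their
definition and \cite[Lemma 3]{ZS} give
\begin{equation}\label{p}
\frac{\alpha_{ji}}{\alpha_{ii}}\le p_{ji}^{(t)}\le
\frac1{a_{jj}}\Big(|a_{ji}|+\sum_{l\ne i,j}|a_{jl}|p_{li}^{(t-1)}\Big),
\qquad t\ge1,
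\end{equation}
where we set $p^{(0)}_{ji}=1$. No other property of these numbers is needed
here. With $\beta_i=\alpha_{ii}\sum_{j\ne i}p_{ji}^{(t)}$, Zhao and Sang proved
that $\tau(A)\ge\Gamma_t\ge\Omega_t$, where
\[
\Omega_t=\frac1{\max\limits_i(\alpha_{ii}+\beta_i)},\qquad
\Gamma_t=\frac2{\max\limits_{i\ne j}\big\{\alpha_{ii}+\alpha_{jj}
+[(\alpha_{ii}-\alpha_{jj})^2+4\beta_i\beta_j]^{1/2}\big\}} .
\]
They left the accuracy of these bounds as an open problem. For symmetric $A$,
the sequence $\Omega_t$ tends to the right side of (\ref{row}) (Lemma
\ref{Lseq}). The problem is therefore to find how large
$\tau(A)\|A^{-1}\|_\infty$ can be. If $A$ is symmetric and diagonally dominant,
integrating the standard estimate
$\|e^{-sA}\|_\infty\le\min\{1,\sqrt n\,e^{-s\tau(A)}\}$ gives the upper bound
$1+\frac12\ln n$.

For discretized Laplacians this becomes a known question of spectral geometry.
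Let $D\subset\R^d$ be open, $d\ge2$, and let $V\ge0$ be locally bounded on $D$.
Write $\lambda(D,V)$ for the bottom of the spectrum of $-\Delta+V$ with
Dirichlet conditions. The counterpart of $A^{-1}\one$ is the torsion function
$v_{D,V}$. For bounded $D$ and $V$ it is the solution in $H^1_0(D)$ of
$-\Delta v+Vv=1$. In general it is the increasing limit of these solutions along
an exhaustion of $D$. We omit $V$ when $V=0$. For $\lambda(D)>0$, van den Berg
and Carroll \cite{BC} proved
\[
1\le\lambda(D)\|v_D\|_\infty\le4+3d\ln2 .
\]
The constant $1$ is sharp \cite{vdB,HLP}. Vogt \cite{Vogt} improved the upper
bound to
\begin{equation}\label{vogt}
\lambda(D,V)\|v_{D,V}\|_\infty\le\frac d8+c\sqrt d+1,\qquad
c=\tfrac14\sqrt{5(1+\tfrac14\ln2)},
\end{equation}
while a ball gives $d/8+O(d^{1/3})$. Ba\~nuelos, Mariano and Wang \cite{BMW}
refined (\ref{vogt}) and obtained about $2.04$ in the plane. There the
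equilateral triangle gives about $1.46$, which is more than the disc gives
\cite{HLP}. To our knowledge, the best upper constant has not been found in any
dimension $d\ge2$.

We solve both extremal problems. For symmetric diagonally dominant matrices of
order $n$ the answer is
\[
C_n=\sum_{m=1}^n(\sqrt m-\sqrt{m-1})^2=\tfrac14\ln n+O(1).
\]
To state the answer for Laplacians, let $k$ be the solution on $(0,\infty)$ of
\begin{equation}\label{ode}
k'=\frac{1-k^2}{1+3k^2}\Big(3k^2-1-\frac{d-1}r\,k\Big)
\end{equation}
that tends to $1/\sqrt3$ at infinity. Let $j_1<j_2<\cdots$ be the positive zeros
of the Bessel function $J_{d/2-1}$, and let $R_d$ be the root in $(0,j_1)$ of
\begin{equation}\label{match}
\frac{J_{d/2}(r)}{J_{d/2-1}(r)}=k(r)+\frac{2r}d\big(1-k(r)^2\big).
\end{equation}
We show below that $k$ and $R_d$ exist and are unique. Our principal result is
that
\begin{equation}\label{Kd}
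K_d=\frac{R_d^2}{2d}+\frac1{2(1-k(R_d)^2)}
\end{equation}
is the best constant for open sets (Theorem \ref{Tcont}), and for finite
difference matrices in the fine-mesh limit (Theorem \ref{Tgrid}). The proof
grows out of a property of symmetric $M$-matrices: if only the diagonal is
varied, the first-order conditions for a worst case already imply global
optimality (Theorem \ref{Tkkt}).

Several tools are borrowed. Test functions built from level sets go back to
P\'olya, Szeg\H o and Maz'ya (see \cite{Maz}). Lemmas \ref{Lmat} and \ref{Lcomp}
use the classical ground state substitution. Geometric means of two positive
solutions are used for optimal Hardy weights in \cite{DFP}. Finely perforated
domains were used for the lower constant $1$ in \cite{vdB,HLP}.

\section{Some lemmas}

We begin with two lemmas on matrices.

\begin{lem}\label{Lseq}
If $A\in M_n$ is strictly diagonally dominant, then
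\[
\|A^{-1}\|_1\le\frac1{\Omega_t}\le\|A^{-1}\|_1+\frac{(n-1)q^t}{\tau(A)},
\qquad \frac1{\Omega_t}\le\frac n{\tau(A)} .
\]
Moreover, $1/\Gamma_t$ is at least the second largest column sum of $A^{-1}$.
\end{lem}

\begin{proof}
Since $AA^{-1}=I$, the ratios $\alpha_{ji}/\alpha_{ii}$ form a fixed point of
the map on the right of (\ref{p}). Induction gives $p^{(t)}_{ji}\le1$ and
$0\le p_{ji}^{(t)}-\alpha_{ji}/\alpha_{ii}\le q^t$. The claims on $\Omega_t$
follow because $\alpha_{ii}\le1/\tau(A)$. Finally, $1/\Gamma_t$ is the largest
Perron root of the matrices
$\big[\begin{smallmatrix}\alpha_{ii}&\beta_i\\ \beta_j&\alpha_{jj}\end{smallmatrix}\big]$,
and each such root is at least $\min\{\alpha_{ii}+\beta_i,\alpha_{jj}+\beta_j\}$.
\end{proof}

\begin{lem}\label{Lmat}
Let $L=[l_{ij}]$ be a symmetric matrix, possibly infinite, with nonpositive
off-diagonal entries and finitely many nonzero entries in each row. Let $g,u>0$
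and $\varphi$ be vectors with $\varphi^2\le gu$. Let $A=L_S+V$, where $L_S$ is a
finite principal submatrix and $V$ is diagonal with
$V_{ii}(g_iu_i-\varphi_i^2)\ge0$. Suppose that all eigenvalues of $A$ are at
least $\lambda>0$. Extend $v=A^{-1}\one$ by zero and put $\psi=v/u$. Then
\[
\sum_i\psi_i^2E_i\le2\sum_i\psi_ig_i,\qquad\text{where }\
E=u\,Lg+g\,Lu-2\varphi\,(L-\lambda I)\varphi .
\]
\end{lem}

\begin{proof}
For any vectors $x,y$, expansion gives
\[
2(\psi x)^TL(\psi y)-\sum_i\psi_i^2(x\,Ly+y\,Lx)_i
=\sum_{i<j}|l_{ij}|(x_iy_j+x_jy_i)(\psi_i-\psi_j)^2 .
\]
Apply this to $(g,u)$ and to $(\varphi,\varphi)$. Since
$g_iu_j+g_ju_i\ge2\varphi_i\varphi_j$, subtraction yields
\[
\sum_i\psi_i^2E_i\le2(\psi g)^TLv-2(\psi\varphi)^T(L-\lambda I)(\psi\varphi).
\]
Replacing $L$ by $A$ adds $2\sum_iV_{ii}\psi_i^2(g_iu_i-\varphi_i^2)\ge0$ to the
right side. Now use $Av=\one$ and the positive semidefiniteness of
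$A-\lambda I$.
\end{proof}

The next lemmas construct functions $g,u,\varphi$ on $\R^d$ for which this
argument loses nothing. We identify radial functions with functions of $r=|x|$,
write $B_R=\{r<R\}$, and put $b=(d-1)/r$. Thus $\Delta f=f''+bf'$ for radial $f$.

\begin{lem}\label{Lode}
Equation \emph{(\ref{ode})} has exactly one solution $k$ on $(0,\infty)$ with
limit $1/\sqrt3$ at infinity. It is nonincreasing, and $1/\sqrt3\le k<1$. Put
\[
\eta=\frac1k-k,\qquad U=\frac1{2(1-k^2)},\qquad W=\frac{1+\Delta U}U,\qquad
\theta=\sqrt{\frac5{d-1}} .
\]
Then $W\to4/3$ at infinity, and for $r\ge(d-1)/2$,
\begin{equation}\label{eta}
\tfrac12(2-b)\le\eta\le2-b+\theta,\qquad W>0 .
\end{equation}
\end{lem}

\begin{proof}
Let $k_+(r)$ be the positive root of $3k^2-bk-1$. It decreases to $1/\sqrt3$. We
have $k'\le0$ on the line $k=1/\sqrt3$, and $k'=0$ on $k=k_+$ and on $k=1$. Hence
the region $1/\sqrt3\le k\le\min\{1,k_+\}$ is invariant for decreasing $r$. A
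subsequential limit, as $T\to\infty$, of the solutions with $k(T)=1/\sqrt3$ is a
solution on $(0,\infty)$ lying in this region. It is nonincreasing and tends to
$1/\sqrt3$, so it never meets the constant solution $1$. For large $r$, the right
side of (\ref{ode}) is increasing in $k$ near $1/\sqrt3$. Two distinct solutions
therefore cannot both have this limit.

We have $0<\eta\le2/\sqrt3$, and (\ref{ode}) becomes
\begin{equation}\label{etaode}
\eta'=\frac{1+k^2}{1+3k^2}\,\eta\,\big(2\eta+b-\sqrt{4+\eta^2}\big).
\end{equation}
The lower bound for $\eta$ follows from $\eta'\ge0$. Now let $r\ge(d-1)/2$, that
is, $b\le2$. At a point where $\eta=2-b+\theta$ we have $\eta\ge\theta$, and the
last factor in (\ref{etaode}) is at least $\theta+\eta-\eta^2/4\ge5\theta/3$. At
such a point
\[
\eta'\ge\tfrac56\theta^2>\frac4{d-1}\ge-b' .
\]
So $\eta-(2-b+\theta)$ has positive derivative at each of its zeros. It is
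negative for large $r$, and hence negative throughout.

To compute $W$, put $H=1+bk-3k^2$ and $P=-U'/U=2kH/(1+3k^2)$. Then
\[
W=2(1-k^2)+P^2-bP-P',\qquad
P'=\Big(\frac{4H}{(1+3k^2)^2}-2\Big)k'-\frac{2k^2b}{(1+3k^2)r}.
\]
Substituting $k'=-(1-k^2)H/(1+3k^2)$ gives
\begin{equation}\label{W}
(1+3k^2)W=k^2\Big(4-b^2+\frac{2b}r-\eta^2\Big)+2(1-k^2)(1+k^2-bk)+3(k')^2 .
\end{equation}
In particular $W\to4/3$. For $b\le2$ the second term is positive, so it remains
to check that $\eta^2\le4-b^2+2b/r$. If $b\le8/5$, this follows from
$\eta^2\le4/3$. If $b>8/5$, then $2b/r=2b^2/(d-1)>\theta^2$, which settles the
case $\theta\ge8/5$. In the remaining case $\theta<8/5<b$, and
\[
\eta^2\le\theta^2+(2-b)(2-b+2\theta)\le\frac{2b}r+4-b^2 .\qedhere
\]
\end{proof}

Let $w=J_{d/2}/J_{d/2-1}$. Then $-w$ is the logarithmic derivative of
$r^{1-d/2}J_{d/2-1}(r)$, which is the regular radial solution of $-\Delta f=f$.
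On $(0,j_1)$ we have (see \cite{Wat})
\begin{equation}\label{w}
w'=1+w^2-bw,\qquad w=\sum_{m\ge1}\frac{2r}{j_m^2-r^2},\qquad
\sum_{m\ge1}\frac2{j_m^2}=\frac1d .
\end{equation}
The series shows that $w'\ge w/r$, so $wd/r\le1+w^2$. The function $wd/r$ starts
at $1$. It can equal $2$ only where $w\ge1$, that is, where $r\ge d/2$. Hence
$w\le2r/d$ on $(0,d/2]$, and so
\begin{equation}\label{half}
w(r)<y+\frac{2r}d(1-y^2)\qquad\text{for }0<r\le d/2,\quad 0<y<1 .
\end{equation}

Put $K_*=j_1^2/(2d)$, which exceeds $1$ by (\ref{w}). For $K\ge K_*$ define, on
$[0,j_1)$,
\[
u_K=K-\frac{r^2}{2d},\qquad s=-\frac{u_K'}{u_K}=\frac{2r}{2dK-r^2},\qquad
\kappa=w-s,\qquad Q=\kappa^2+\frac1{2u_K}.
\]
By (\ref{w}), $\kappa$ is an odd power series with positive coefficients. Hence
$Q'>0$ on $(0,j_1)$, and $Q$ increases from $1/(2K)$ to $\infty$. Let $R=R(K)$ be
the point where $Q=1$. It depends continuously on $K$. At this point
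\begin{equation}\label{atR}
0<\kappa<1,\qquad u_K=\frac1{2(1-\kappa^2)},\qquad
w=\kappa+\frac{2R}d(1-\kappa^2),
\end{equation}
so $R>d/2$ by (\ref{half}). We call $K$ \emph{admissible} if $\kappa(R)\ge k(R)$.

\begin{lem}\label{Ltriple}
Let $K$ be admissible. There are positive continuous radial functions
$u,\varphi$ on $\R^d$ and $g$ on $\R^d\setminus\{0\}$, smooth up to the sphere
$r=R$ from each side, with the following properties.

\emph{(a)} In $B_R$ we have $u=u_K$, $-\Delta\varphi=\varphi$ and
$-\Delta g=\delta_0$.

\emph{(b)} The function $\Theta=gu-\varphi^2$ is nonnegative, vanishes for
$r\ge R$, and is locally $C^{1,1}$ away from $0$. For $r\ne0,R$,
\begin{equation}\label{Theta}
-\Delta\Theta+2\nabla u\cdot\nabla g-2|\nabla\varphi|^2+2\varphi^2=g .
\end{equation}

\emph{(c)} $\int_{\R^d}g\le K$.

\emph{(d)} If $\kappa(R)=k(R)$, then $u=U$ for $r\ge R$, and the equations
\[
-\Delta u+u\mu=1,\qquad-\Delta\varphi+\varphi\mu=\varphi
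\]
hold in $\R^d$. Here $\mu=W1_{\{r>R\}}dx+\sigma\,dS$, where $dS$ is surface
measure on $r=R$ and $\sigma>0$.
\end{lem}

\begin{proof}
Let $a(r)$ be the area of the sphere of radius $r$. For $r\le R$ put $u=u_K$ and
\[
g(r)=\frac1{a(R)(w(R)+\kappa(R))}+\int_r^R\frac{dt}{a(t)} .
\]
Let $\varphi$ be the positive multiple of $r^{1-d/2}J_{d/2-1}(r)$ for which
$\varphi^2=gu$ at $R$. This gives (a).

Let $\tilde k$ solve (\ref{ode}) with $\tilde k(R)=\kappa(R)$. It exists on
$[R,\infty)$, because it is trapped between the solutions $k$ and $1$. For
$r\ge R$ put
\[
u=\frac1{2(1-\tilde k^2)},\qquad
\varphi=\frac{\varphi(R)}{u(R)}\,u\exp\Big(-\int_R^r\tilde k\Big),\qquad
g=\frac{\varphi^2}u .
\]
All three functions are continuous at $R$, by (\ref{atR}). In the exterior let
$P=-u'/u$ and $\widetilde W=(1+\Delta u)/u$. Equation (\ref{ode}) is equivalent
to
\begin{equation}\label{ode2}
\tilde k'+b\tilde k-2P\tilde k=3\tilde k^2-1 .
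\end{equation}
Hence $f=u\exp(-m\int_R^r\tilde k)$ satisfies
$\Delta f/f=\widetilde W-2(1-\tilde k^2)+m(1-3\tilde k^2)+m^2\tilde k^2$. Taking
$m=0,1,2$ gives
\begin{equation}\label{three}
\Delta u=\widetilde Wu-1,\qquad\Delta\varphi=(\widetilde W-1)\varphi,\qquad
\Delta g=\widetilde Wg .
\end{equation}
These equations also hold for $0<r<R$, with $\widetilde W=0$. Since
$\widetilde W\Theta=0$ in both regions, (\ref{Theta}) follows.

At $R$, the negatives of the logarithmic derivatives of $u,\varphi,g$ are
$s,\ s+\kappa,\ s+2\kappa$ from inside, and $P,\ P+\kappa,\ P+2\kappa$ from
outside. Thus $\Theta(R)=\Theta'(R-)=0$, and all three logarithmic derivatives
jump by the same number $\sigma=s(R)-P(R)$.

We next show that $\Theta\ge0$. On $(0,R)$ put $y=-g'/g$ and
$z=(\ln(gu/\varphi^2))'=2w-s-y$. From (\ref{w}), $s'=1/u+s^2-bs$ and $y'=y^2-by$
we obtain
\[
z'=(2w-s+y-b)z+2(1-Q).
\]
Since $Q<1$ on $(0,R)$ and $z(R)=0$, we have $z\le0$. So $gu/\varphi^2$ decreases
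to its value $1$ at $R$. This completes (b).

The function $N=a(gu'-ug')$ is continuous at $R$. It satisfies $N(0+)=K$ and, by
(\ref{three}), $N'=-ag$. For $r>R$ it equals $2a\tilde kgu>0$. This proves (c).

In case (d) we have $\tilde k=k$, and the two equations follow from
(\ref{three}) and the jump relations. At $R$,
\[
\kappa'=3k^2-1-bk+2ks,\qquad
Q'=2k(3k^2-1-bk)+(1+3k^2)s=(1+3k^2)\sigma .
\]
Since $Q'(R)>0$, we conclude that $\sigma>0$.
\end{proof}

The following lemma is the continuous form of Lemma \ref{Lmat}.

\begin{lem}\label{Lcomp}
Let $K$ be admissible. If $D$ and $V\ge0$ are bounded and $\lambda(D,V)\ge1$,
then $v_{D,V}(x)<K$ for every $x\in D$.
\end{lem}

\begin{proof}
Translate $x$ to the origin. The function $v=v_{D,V}$ is bounded and belongs to
$H^1_0(D)\cap C^1(D)$. Extend it by zero and put $\psi=v/u$. By (\ref{Theta}),
almost everywhere,
\begin{equation}\label{key}
2\nabla v\cdot\nabla(\psi g)-2|\nabla(\psi\varphi)|^2+2(\psi\varphi)^2
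=2\Theta|\nabla\psi|^2+\operatorname{div}(\psi^2\nabla\Theta)+g\psi^2 .
\end{equation}
We integrate over $r>\varepsilon$ and let $\varepsilon\to0$.

The function $\psi g$ may be used as a test function in the equation for $v$.
Indeed, a cutoff splits it into an element of $H_0^1(D)$ and a $W^{1,1}$ function
supported near $0$, where $\nabla v$ is bounded. Also $\psi\varphi\in H^1_0(D)$.
Hence
\[
\int\nabla v\cdot\nabla(\psi g)=\int\psi g-\int V\psi^2gu,\qquad
\int\big(|\nabla(\psi\varphi)|^2-(\psi\varphi)^2\big)\ge-\int V\psi^2\varphi^2 .
\]
Since $V\Theta\ge0$, the integral of the left side of (\ref{key}) is at most
$2\int\psi g$.

The divergence term contributes $-\int_{r=\varepsilon}\psi^2\Theta'\,dS$, which
tends to $K\psi(0)^2$. Dropping the term $2\Theta|\nabla\psi|^2\ge0$, we obtain
\[
K\psi(0)^2+\int_{\R^d}g(1-\psi)^2\le\int_{\R^d}g\le K .
\]
The first integral is positive because $\psi=0$ outside $D$. Thus $\psi(0)<1$,
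which means $v(0)<K$.
\end{proof}

\begin{lem}\label{Lmatch}
Equation \emph{(\ref{match})} has exactly one root $R_d$ in $(0,j_1)$, and
$R_d>d/2$. The number $K=K_d$ exceeds $K_*$, and for it $R(K)=R_d$ and
$\kappa(R_d)=k(R_d)$.
\end{lem}

\begin{proof}
The ball $B_{j_1}$ has $\lambda=1$ and $v(0)=K_*$. By Lemma \ref{Lcomp}, $K_*$ is
not admissible. As $K\to\infty$, (\ref{atR}) gives $\kappa(R)\to1$, whereas
$k(R)\le k(d/2)<1$. By continuity, $\kappa(R)=k(R)$ for some $K>K_*$. By
(\ref{atR}), the corresponding $R$ solves (\ref{match}), and $K$ is given by
(\ref{Kd}).

For uniqueness put $\tilde s=r/(dU)$ and $F=w-k-\tilde s$, so that (\ref{match})
reads $F=0$. By (\ref{half}), $F<0$ on $(0,d/2]$. Equations (\ref{w}) and
(\ref{ode2}) give
\[
F'=(w+k+\tilde s-b)F+\frac{2k+\tilde s}U\Big(U'+\frac rd\Big).
\]
On $[d/2,j_1)$, the function $r^{d-1}(U'+r/d)$ has derivative $r^{d-1}WU>0$. So
the last term changes sign at most once, from negative to positive. After
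multiplication by a positive integrating factor, $F$ therefore decreases on an
initial interval, possibly empty, and then increases strictly. It has at most one
zero.
\end{proof}

Finally we quote the density theorem of Dal Maso and Mosco.

\begin{lem}[\cite{DM}; see also \cite{BB}]\label{Lhom}
Let $B\subset\R^d$, $d\ge2$, be a ball. Let $\mu\ge0$ be a finite Borel measure
on $B$ that vanishes on sets of capacity zero. There are open sets
$D_m\subset B$ such that the inverses of their Dirichlet Laplacians converge, in
the operator norm of $L^2(B)$, to the inverse of $-\Delta+\mu$ with Dirichlet
conditions on $\partial B$.
\end{lem}

\section{Main results}

We first treat matrices of a given order, and then Laplacians in a given
dimension.

\begin{thm}\label{Tn}
If $A\in M_n$ is symmetric and diagonally dominant, then
\[
\frac1{\|A^{-1}\|_\infty}\le\tau(A)\le\frac{C_n}{\|A^{-1}\|_\infty}.
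\]
For every $n$, equality holds on the right for a tridiagonal matrix of this
class.
\end{thm}

\begin{proof}
The left inequality is (\ref{row}). Let $g$ be a column of $A^{-1}$, with sum
$M$. Relabel the indices so that $g_1\ge\cdots\ge g_n$, and set $g_{n+1}=0$. Put
\[
f_j=\sum_{m=j}^n\sqrt m\,(g_m-g_{m+1}),\qquad
F_j=\sum_{m=j}^nm\,(g_m-g_{m+1})\le M .
\]
By the Cauchy--Schwarz inequality, $(f_j-f_l)^2\le(g_j-g_l)(F_j-F_l)$ and
$f_j^2\le g_jF_j$. We have $A\one\ge0$ and
\[
x^TAy=\sum_{j<l}|a_{jl}|(x_j-x_l)(y_j-y_l)+\sum_j(A\one)_jx_jy_j .
\]
Hence $\tau(A)f^Tf\le f^TAf\le g^TAF\le M$, the last step because $g^TAF$ is an
entry of $F$. With $c_j=\sqrt j-\sqrt{j-1}$ we have $c^Tf=M$. Therefore
$M^2\le C_nf^Tf\le C_nM/\tau(A)$, as required.

For sharpness take any $c_1>\cdots>c_n>c_{n+1}=0$, and define the symmetric
matrix $A$ by
\begin{equation}\label{tri}
x^TAx=\sum_{m=1}^n\omega_m(x_m-x_{m+1})^2,\qquad x_{n+1}=0,\qquad
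\omega_m=\frac{c_1+\cdots+c_m}{c_m-c_{m+1}} .
\end{equation}
Then $Ac=c$, so $\tau(A)=1$. Also $(A^{-1}\one)_j=\sum_{m\ge j}m/\omega_m$. If
$c_m=\sqrt m-\sqrt{m-1}$ for $m\le n$, the first of these sums is
$\sum_m\sqrt m\,(c_m-c_{m+1})=C_n$.
\end{proof}

\begin{thm}\label{Terr}
Let $A\in M_n$ be strictly diagonally dominant, and let $t\ge1$. Then
$\tau(A)/\Omega_t\le n$, and the constant $n$ is best possible. If $A$ is also
symmetric, then
\[
1\le\frac{\tau(A)}{\Gamma_t}\le\frac{\tau(A)}{\Omega_t}\le C_n+(n-1)q^t .
\]
Here $C_n$ cannot be lowered in the bound for $\Omega_t$. In the bound for
$\Gamma_t$ it cannot be lowered by more than $3-2\sqrt2$.
\end{thm}

\begin{proof}
The upper bounds follow from Lemma \ref{Lseq} and Theorem \ref{Tn}. For
optimality we use the lower bounds in Lemma \ref{Lseq}, which do not depend on
$t$. The bidiagonal matrix with diagonal $1$ and superdiagonal $-1$ has $\tau=1$
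and $\|A^{-1}\|_1=n$. The extremal matrix of Theorem \ref{Tn} gives $C_n$. In
(\ref{tri}), change its first two parameters to $c_1=1/\sqrt2+\varepsilon$ and
$c_2=1/\sqrt2-\varepsilon$. As $\varepsilon\to0$, the second largest column sum
of the inverse tends to $1+\sum_{m=3}^nc_m^2=C_n-(3-2\sqrt2)$. An arbitrarily
small symmetric perturbation makes each of these matrices strictly diagonally
dominant, with all off-diagonal entries negative.
\end{proof}

The next theorem characterizes the worst diagonal when the off-diagonal entries
are fixed. It explains the relation $\varphi^2=gu$ imposed in Lemma
\ref{Ltriple}.

\begin{thm}\label{Tkkt}
Let $L\in M_n$ be symmetric and irreducible. Fix an index $i$ and a number
$\lambda>0$. Let $\mathcal F$ consist of the matrices $A=L+V$ with $V\ge0$
diagonal and $\tau(A)\ge\lambda$. For $A_*=L+V_*\in\mathcal F$, put
$u=A_*^{-1}\one$ and $g=A_*^{-1}e_i$. Then $A_*$ maximizes $(A^{-1}\one)_i$ over
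$\mathcal F$ if and only if there is a vector $\varphi\ge0$, possibly zero, with
\[
A_*\varphi=\lambda\varphi,\qquad\varphi^2\le gu,\qquad V_*(gu-\varphi^2)=0 .
\]
Moreover, every local maximizer is a global maximizer.
\end{thm}

\begin{proof}
At $A_*$, the derivatives of $(A^{-1}\one)_i$ and $\tau(A)$ with respect to
$V_{jj}$ are $-g_ju_j$ and $z_j^2$, where $z>0$ is the unit eigenvector for
$\tau(A_*)$. All constraints increase strictly in the direction $I$. Hence a
local maximizer satisfies the Karush--Kuhn--Tucker conditions, and these are the
stated conditions with $\varphi$ a multiple of $z$.

Conversely, assume the conditions and let $A=L+V\in\mathcal F$. Apply Lemma
\ref{Lmat} with $A_*$ in place of $L$ and $V-V_*$ in place of $V$. Here
$E=u_ie_i+g$, so
\[
u_i\psi_i^2\le\sum_jg_j(2\psi_j-\psi_j^2)\le\sum_jg_j=u_i .
\]
Thus $(A^{-1}\one)_i=\psi_iu_i\le u_i$.
\end{proof}

\begin{thm}\label{Tcont}
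Let $d\ge2$. For every open set $D\subset\R^d$ and every locally bounded $V\ge0$
with $\lambda(D,V)>0$,
\[
\lambda(D,V)\,\|v_{D,V}\|_\infty\le K_d .
\]
The constant is best possible, even for $V=0$ and bounded $D$.
\end{thm}

\begin{proof}
By scaling we may assume that $\lambda(D,V)=1$. Every set of an exhaustion of $D$
then has $\lambda\ge1$. The inequality follows from Lemmas \ref{Lcomp} and
\ref{Lmatch}.

For sharpness take $u,\varphi,\mu$ from Lemma \ref{Ltriple}(d) with $K=K_d$.
Since $R>d/2$, Lemma \ref{Lode} shows that $\mu\ge0$. Let $T>R$. For
$f\in C_c^\infty(B_T)$, the equation for $\varphi$ gives
\[
\int|\nabla f|^2+\int f^2\,d\mu-\int f^2=\int\varphi^2|\nabla(f/\varphi)|^2\ge0 .
\]
So the first Dirichlet eigenvalue of $-\Delta+\mu$ in $B_T$ is at least $1$.

Let $Z$ be the radial solution of $\Delta Z=Z\mu$ that equals $1$ in $B_R$. It is
nondecreasing, and $r^{d-1}Z'(r)\ge\int_R^rW(t)t^{d-1}dt$ for $r>R$. Since
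$W\to4/3$, we have $Z\to\infty$. The torsion function of $-\Delta+\mu$ in $B_T$
is $u-u(T)Z/Z(T)$.

Let $D_m\subset B_T$ be the sets given by Lemma \ref{Lhom}. Their first
eigenvalues converge to that of $-\Delta+\mu$, and their torsion functions
converge in $L^2$ to the function just found. Therefore
\[
\liminf_{m\to\infty}\lambda(D_m)\|v_{D_m}\|_\infty\ge K_d-\frac{u(T)}{Z(T)} .
\]
As $T\to\infty$ we have $u(T)\to3/4$, so the right side tends to $K_d$.
\end{proof}

Now let $L$ be the matrix indexed by $\mathbb Z^d$ with diagonal entries $2d$,
entries $-1$ between nearest neighbours, and zeros elsewhere. Let $\mathcal L_d$
be the class of $M$-matrices $L_S+V$, where $S\subset\mathbb Z^d$ is any finite
set and $V\ge0$ is diagonal.

\begin{thm}\label{Tgrid}
For $d\ge2$,
\[
\lim_{\varepsilon\to0}\ \sup\big\{\tau(A)\|A^{-1}\|_\infty:\
A\in\mathcal L_d,\ \tau(A)\le\varepsilon\big\}=K_d .
\]
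The limit is the same if only $V=0$ is allowed.
\end{thm}

\begin{proof}
By Theorem \ref{Tcont} and exhaustion, there is a smooth bounded open set $D$
with $\lambda(D)\|v_D\|_\infty$ arbitrarily close to $K_d$. Let
$S=\{x\in\mathbb Z^d:hx\in D\}$. As $h\to0$, the classical convergence of the
difference scheme \cite{FW} gives $h^{-2}\tau(L_S)\to\lambda(D)$ and
$h^2\|L_S^{-1}\|_\infty\to\|v_D\|_\infty$. So the limit is at least $K_d$.

Conversely, let $A\in\mathcal L_d$ and $h=\tau(A)^{1/2}$. Rescale the lattice to
$h\mathbb Z^d$, and put $L_h=h^{-2}L$ and $v=h^2A^{-1}\one$. After a translation,
$v(0)=\max v=\tau(A)\|A^{-1}\|_\infty$. Take $u,g,\varphi$ from Lemma
\ref{Ltriple} with $K=K_d$. These functions are nonincreasing in $r$, and
$u\ge3/4$. The error terms below depend on $h$ but not otherwise on $A$.

By \cite[Theorems 4.3.1 and 4.4.4]{LL}, there is a lattice fundamental solution
$G_h$ with $L_hG_h=h^{-d}e_0$ and
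\[
G_h(0)=O(h^{2-d}|\ln h|),\qquad
G_h(x)=g(x)+O(h^2|x|^{-d})\quad(0<|x|\le R).
\]
Fix $\delta<R/3$ with $g(\delta)u(\delta)>2\varphi(0)^2$. Let $0\le\chi\le1$ be
smooth, supported in $B_\delta$ and equal to $1$ on $B_{\delta/2}$. Put
$g_h=\chi G_h+(1-\chi)g$. The discrete minimum principle gives
$G_h\ge g(\delta)-o(1)$ in $B_\delta$. Hence $g_hu\ge\varphi^2$ on the whole
lattice for small $h$. Also $h^d\sum g_h\to\int g\le K$.

Define $\epsilon_h$ by
\begin{equation}\label{Eh}
u\,L_hg_h+g_h\,L_hu-2\varphi\,(L_h-I)\varphi=Kh^{-d}e_0+g_h+\epsilon_h .
\end{equation}
We claim that $h^d\sum|\epsilon_h|\to0$. In $B_{2\delta}$ we have $L_hu=1$ and
$(L_h-I)\varphi=O(h^2)$. There we also have $L_hg_h=h^{-d}e_0+O(h)$, because
$G_h-g$ and $L_hg$ are $O(h^2)$ for $\delta/3\le r\le3\delta$. Thus
$\epsilon_h=O(h)$ in $B_{2\delta}$. Outside $B_{2\delta}$, the left side of
(\ref{Eh}) at $x$ equals
\[
(L_h\Theta)_x+h^{-2}\sum_{|y-x|=h}
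\big[(u_y-u_x)(g_y-g_x)-(\varphi_y-\varphi_x)^2\big]+2\varphi_x^2 .
\]
By (\ref{Theta}), this tends to $g$ locally uniformly away from the sphere
$r=R$. It is also bounded by a constant multiple of $g$. Indeed, $\Theta$ is
$C^{1,1}$ in this region and vanishes for $r\ge R$, the function $u$ is bounded,
and $u,g,\varphi$ have bounded logarithmic derivatives. Since $g$ is integrable,
the claim follows.

Apply Lemma \ref{Lmat} to $L_h$ and $h^{-2}A$, with $\lambda=1$ and $g_h$ in
place of $g$. It gives
\[
K\psi(0)^2\le h^d\sum g_h(2\psi-\psi^2)+o(1)\max\psi^2\le K+o(1)+o(1)\max\psi^2 .
\]
Since $\max\psi\le\frac43v(0)=\frac43K\psi(0)$, it follows that
$\psi(0)\le1+o(1)$. Thus $v(0)\le K_d+o(1)$.
\end{proof}

\begin{thm}\label{Tasy}
As $d\to\infty$,
\[
K_d=\frac d8+\frac{\sqrt{\pi d}}4+o(\sqrt d).
\]
\end{thm}

\begin{proof}
We have $d/2<R_d<j_1=d/2+O(d^{1/3})$ (see \cite{Wat}). Hence
$R_d^2/(2d)=d/8+O(d^{1/3})$, and it remains to estimate $U(R_d)$.

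For $y\ge0$ put $r=(d-1)/2+y\sqrt d$ and $Y_d(y)=\sqrt d\,\eta(r)$. Then
$\sqrt d\,(2-b)\to4y$ locally uniformly. By (\ref{eta}) and (\ref{etaode}), the
functions $Y_d$ and $Y_d'$ are locally uniformly bounded on $[0,\infty)$. Every
subsequential limit $Y$ satisfies
\[
Y'=Y^2-2yY,\qquad Y\ge2y .
\]
Thus $Y>0$ and $1/Y=e^{y^2}\big(C+\int_y^\infty e^{-t^2}dt\big)$ for some constant
$C$. The bounds $0<1/Y\le1/(2y)$ force $C=0$. So the whole sequence converges
locally uniformly, and $1/Y(0)=\sqrt\pi/2$. The radius $R_d$ corresponds to
$y\to0$. Hence $k(R_d)\to1$, and
$U(R_d)=1/(2k(R_d)\eta(R_d))\sim\sqrt{\pi d}/4$.
\end{proof}

\begin{rmk}
The order $\sqrt d$ of the second term in (\ref{vogt}) is therefore correct, and
its sharp asymptotic coefficient is $\sqrt\pi/4$. Balls are optimal only to first
order. The nearly extremal sets in Theorem \ref{Tcont} imitate a medium with three
parts: a ball without absorption, a partly absorbing spherical shell, and an
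absorbing exterior.
\end{rmk}

\section{Numerical examples}

The following values illustrate the theorems. They are rounded, and no proof
depends on them.

\begin{example}
For $n=2$, the extremal matrix (\ref{tri}) is a multiple of
$A=\big[\begin{smallmatrix}1&-1\\-1&3\end{smallmatrix}\big]$. Here
$\tau(A)=2-\sqrt2$ and $\|A^{-1}\|_\infty=2$, and their product is
$C_2=4-2\sqrt2$. Further values are $C_{10}\approx1.57$, $C_{1000}\approx2.72$
and $C_{10^6}\approx4.45$. Without symmetry, the corresponding worst factors for
$\Omega_t$ are $10$, $1000$ and $10^6$.
\end{example}

\begin{example}
Integrating (\ref{ode}) backwards by a Runge--Kutta method and solving
(\ref{match}) gives Table 1. By Lemma \ref{Lseq} and Theorem \ref{Tgrid}, the
limit of $\Omega_t$ recovers at least about $60\%$ of $\tau(A)$ for strictly
diagonally dominant $A\in\mathcal L_2$ with small $\tau(A)$, whatever the shape
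of the grid region.
\end{example}

\begin{table}[ht]
\centering
\caption{The sharp constant, compared with the ball and with the bound (\ref{vogt})}
\medskip
\begin{tabular}{cccccc}
\hline
$d$&$R_d$&$k(R_d)$&Ball&$K_d$&Bound (\ref{vogt})\\\hline
2&1.79&0.646&1.45&1.66&2.11\\
3&2.41&0.686&1.64&1.92&2.42\\\hline
\end{tabular}
\end{table}

\section{Further work}

Three questions remain. Theorem \ref{Terr} determines the worst limiting error
of $\Gamma_t$ for symmetric matrices only to within $3-2\sqrt2$. Theorem
\ref{Tgrid} concerns small $\tau(A)$, and we do not know the supremum over all of
$\mathcal L_d$. Finally, the sharpness in Theorem \ref{Tcont} uses general open
sets. It does not decide the problem for convex sets, where the equilateral
triangle is the conjectured planar maximizer \cite{HLP}.

\end{document}
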